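# Regret Minimization in Episodic MDPs under Pure Joint Differential Privacy: A Privacy Cost of $SAH^{5/2}/\varepsilon$

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider episodic tabular Markov decision processes (MDPs) with $S$ states, $A$ actions, horizon $H$ and $T$ steps in total, under pure $\varepsilon$-joint differential privacy (JDP). We give a polynomial-time algorithm with regret
$$\widetilde O\big(\sqrt{SAH^2T}+SAH^{5/2}/\varepsilon\big)$$
for every $T$ and every $\varepsilon\le 1$. The first term is the non-private minimax rate. The second improves the best previous privacy cost, $S^2AH^3/\varepsilon$, by a factor $S\sqrt H$. The algorithm privatizes increments of value functions instead of transition counts, in such a way that each user's total contribution has small Euclidean norm. We then show that Gaussian noise, together with fictitious records that are almost never present, turns this Euclidean bound into pure privacy.

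## 1 Introduction

When reinforcement learning (RL) drives a personalized service, each episode records one person's states and responses. Later recommendations are computed from these records and can disclose them. Joint differential privacy (Kearns et al., 2014) limits the disclosure: the actions offered to everyone else may depend only slightly on any one person.

Vietri et al. (2020) introduced JDP to tabular RL. Chowdhury and Zhou (2022) separated the learner from a *Privatizer* that releases noisy counts, and bounded the regret of policy optimization and value iteration in terms of its precision. Qiao and Wang (2023) made the leading term optimal. All three works pay $S^2AH^3/\varepsilon$ for privacy.

| Algorithm | Regret under $\varepsilon$-JDP |
|---|---|
| PUCB (Vietri et al.; bound as corrected by Chowdhury and Zhou) | $\sqrt{S^2AH^3T}+S^2AH^3/\varepsilon$ |
| Private-UCB-PO (Chowdhury and Zhou) | $\sqrt{S^2AH^3T}+S^2AH^3/\varepsilon$ |
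| Private-UCB-VI (Chowdhury and Zhou) | $\sqrt{SAH^3T}+S^2AH^3/\varepsilon$ |
| DP-UCBVI (Qiao and Wang) | $\sqrt{SAH^2T}+S^2AH^3/\varepsilon$ |
| **Increment-VI (this paper)** | $\sqrt{SAH^2T}+SAH^{5/2}/\varepsilon$ |

*Table 1: Regret for time-inhomogeneous MDPs, omitting logarithmic factors.*

One factor of $S$ in the earlier privacy cost comes from perturbing every next-state count. One factor of $H$ comes from the $\ell_1$ sensitivity of a trajectory. Gaussian noise would replace $\ell_1$ by $\ell_2$, but on its own it gives only approximate privacy. We ask whether both factors can be reduced while privacy remains pure.

**Contributions.**

- We give a value-iteration framework whose regret is controlled by one precision parameter of the Privatizer (Theorem 3.3). Its analysis uses an entropy analogue of the law of total variance.
- We show that rare fictitious records, which we call *ghosts*, make the Gaussian mechanism purely private (Lemma 4.1). The guarantee holds at each output, so it applies to adaptive queries.
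- Together these give the last row of Table 1 (Corollary 4.3). For fixed $A$, the bound is within $\widetilde O(\sqrt H)$ of optimal among all JDP algorithms. For every $A$, it is within that factor among algorithms whose executed policies are private (Proposition 4.5). We do not close this remaining gap.

**Related work.** Without privacy, the minimax regret has order $\min\{T,\sqrt{SAH^2T}\}$ up to logarithms (Domingues et al., 2021; Zhang et al., 2024). Richard (2026) treats local privacy, and He and Zhou (2026) treat general function approximation. Luu (2026) shows that hiding a user's own actions can reduce the dependence on $A$. That paper also shows that the lower bounds stated by Vietri et al. fail with uniform constants, so we prove the lower bounds we use.

Several of our ingredients come from earlier work:

- Reference value functions are used by Sidford et al. (2018) and Zhang et al. (2020).
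- Dyadic sums underlie private counters (Chan et al., 2011). A dyadic decomposition of value differences appears, without privacy, in arXiv:2612.20059.
- Repeated recentering is used by Biswas et al. (2020), and variance-dependent noise by Feldman and Steinke (2018).
- Our per-user budget is the individual filter of Feldman and Zrnic (2021).
- Our generalization argument adapts Jung et al. (2020).

For a fixed workload over a small universe, pure privacy is known to be nearly as accurate as approximate privacy (Hardt and Talwar, 2010; Nikolov et al., 2013). Our queries are not known in advance, so those mechanisms do not apply directly. Mixing in a rare, widely spread component is a familiar way to obtain pure privacy (see Lin et al., 2025). We mix separately for each type of input record, and so pay for the logarithm of the number of types instead of the length of the output.

## 2 Problem formulation

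### 2.1 Learning model and regret

The agent plays $K$ episodes of $H$ steps, so $T=KH$. Transitions and cost distributions may depend on the step, and costs lie in $[0,1]$. Episodes start at a fixed state $s_1$; a random initial state is handled by prepending one step. If $\pi^k$ is the policy of episode $k$, the regret is
$$\mathcal R(T)=\sum_{k=1}^K\big(V^{\pi^k}(s_1)-V^*(s_1)\big),$$
where $V^\pi$ is the expected remaining cost and $V^*=\min_\pi V^\pi$.

Regret bounds are stated in these units. **In the algorithm and its analysis, costs are divided by $H$**, so values lie in $[0,1]$. We regard the step as part of the state, so there are $X=SAH$ pairs $x=(s,a)$. We write $P_x\phi$ for the mean of a function $\phi$ of the cost $c$ and next state $s'$ at $x$.

A nonnegative function $U$ that vanishes at step $H+1$ is a *subsolution* if
$$g_U(x):=P_x[c+U(s')]-U(s)\ge0\quad\text{for all }x=(s,a).$$
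Telescoping gives, for every policy $\pi$,
$$V^\pi(s_1)-U(s_1)=\mathbb E_\pi\sum_{h=1}^H g_U(x_h).\tag{1}$$
The same identity from other states shows that $U\le V^*$.

Fix $\varepsilon,\beta\in(0,1]$ and put
$$L=\Big\lceil C_0\log\frac{2XK}{\beta\varepsilon}\Big\rceil,\qquad \theta=\frac1{64L^3},$$
where $C_0$ is a sufficiently large absolute constant. Every failure probability below is at most $e^{-L}$ times a fixed polynomial in $X,K,L$, so their sum is at most $\beta$.

### 2.2 Differential privacy in episodic RL

Following Vietri et al. (2020), a *user* specifies a cost and a next state in response to each sequence of at most $H$ actions. Each episode serves a new user. For regret, users are drawn independently according to the MDP. For privacy, they are arbitrary.

**Definition 2.1 (JDP).** Let $\mathcal M_{-k}$ be the actions given to all users except the $k$-th. The agent is $\varepsilon$-JDP if, for all $k$, all user sequences $\mathbf u,\mathbf u'$ differing only at position $k$, and all events $E$,
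$$\mathbb P[\mathcal M_{-k}(\mathbf u)\in E]\le e^\varepsilon\,\mathbb P[\mathcal M_{-k}(\mathbf u')\in E].$$

An output is *$\varepsilon$-DP* if this inequality holds with that output in place of $\mathcal M_{-k}$. An agent is *policy-private* if it executes deterministic policies, possibly chosen at random, whose sequence is $\varepsilon$-DP. This implies JDP, because each user's actions are a function of her own data and the policies. This implication is the billboard lemma of Hsu et al. (2016).

## 3 Private Value Iteration

We first describe the learner and what it requires of a Privatizer. Proofs are in the appendix.

**Epochs and blocks.** Epoch $\ell=0,1,\dots$ has $2^\ell$ episodes, and the last epoch may be cut short. Within an epoch, episodes are numbered $t=1,2,\dots$. The learner maintains values $V^0\le V^1\le\cdots$, where $V^0$ is inherited from the previous epoch.

Let $p(k)$ be $k$ with its lowest binary one removed, and define
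$$I_k=(p(k),k],\qquad D_k=V^k-V^{p(k)},\qquad \mathrm{ch}(t)=\{t,p(t),p(p(t)),\dots\}\setminus\{0\}.$$
The *blocks* $I_k$ with $k\in\mathrm{ch}(t)$ are the maximal dyadic intervals in $(0,t]$. There are at most $L$ of them, and $V^t-V^0=\sum_{k\in\mathrm{ch}(t)}D_k$. Each index lies in at most $L$ blocks, so $\sum_kD_k\le L$ pointwise.

**Stages.** Each pair begins the epoch in a *stage* of weight $1$. Between episodes, the Privatizer may close this stage and open one of half the weight. A stage of weight at most $1/K$ is never closed. Let $\omega^t(x)$ be the weight of the stage of $x$ that is open in episode $t$.

For a transition $(s,a,c,s')$, put $\xi=c+V^0(s')-V^0(s)\in[-1,1]$. Step $h$ of episode $t$ is *retained* if
$$\sum_{i<h}\omega^t(x_i)<1\quad\text{and}\quad\sum_{i<h}\xi_i^2<3L.$$
Only retained steps are used as data. Every trajectory satisfies
$$\sum_{h\text{ retained}}\omega^t(x_h)\le2,\qquad \sum_{h\text{ retained}}\xi_h^2\le3L+1.\tag{2}$$
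Let $d^t(x)$ be the probability, given the past, that episode $t$ has a retained visit to $x$.

**Queries.** On closing a stage, the Privatizer releases an estimate $\widetilde g$ of $P_x\xi$. The learner may then put queries $(\phi,\alpha)$ to that stage, where $\phi$ is a function of the next state and $\alpha$ is a tolerance.

Write $\bar\phi=\phi/\alpha$. The $q$-th query to a stage of pair $x$ and weight $\omega$ is *proper* if
$$\max_{s'}\sum_{i\le q}\bar\phi_i(s')^2\le\frac{64L^2}{\omega^2},\qquad 
\sum_{i\le q}P_x\bar\phi_i^2\le\frac{10^4L^4}{\omega},\qquad 
P_x|\bar\phi_q|\le32\sqrt H.\tag{3}$$

**Assumption 1 (Privatizer of precision $n\ge1$).** With probability at least $1-\beta$, the following hold for every stage, with pair $x$ and weight $\omega$.

1. The sum $W$ of $d^t(x)$ over the episodes of the stage is at most $n/\omega$.
2. If the stage closes, then for some $\gamma\in[1-\theta,1]$,
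$$\gamma P_x\xi-\tfrac{20L}{n}P_x\xi^2-\omega\ \le\ \widetilde g\ \le\ \gamma P_x\xi.$$
3. If a query $(\phi,\alpha)$ is proper, and so are all earlier queries to all stages, then its answer $y$ satisfies $|y-P_x\phi|\le\theta(\alpha+|P_x\phi|)$.

**The Increment-VI algorithm.** Each closed stage has a tracker, which estimates $P_xD_k$ from below. The tracker repeatedly recenters its query and halves the tolerance. It stops early when $D_k$ is large or varies substantially across next states, since further accuracy would then be expensive in privacy.

> **Algorithm 1: Tracker for a closed stage of weight $\omega$**
>
> Set $\alpha_0=\omega$. Indices $k=1,2,\dots$ are processed in order. For index $k$, start with $\alpha=1$ and $b=0$, and repeat the following round.
>
> 1. Ask $(D_k-b,\alpha)$ and $((\sqrt{D_k}-\sqrt b)^2,\alpha)$. Call the answers $y_1$ and $y_2$.
> 2. Replace $b$ by $b+y_1-2\theta\alpha$, clipped to $[0,1]$.
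> 3. If $y_2>5\alpha$, or $b>H\alpha$, or $\alpha=\alpha_{p(k)}$, set $(b_k,\alpha_k)=(b,\alpha)$ and stop. Otherwise halve $\alpha$.

> **Algorithm 2: Increment-VI**
>
> Start with $Q=V=0$. At the start of each epoch, let $Q^0,V^0$ be the current values and discard all earlier stages. In episode $t$:
>
> 1. For $h=H,\dots,1$, consider each pair $x=(s,a)$ at step $h$. If $x$ has no closed stage, set $Q^t(x)=Q^{t-1}(x)$. Otherwise let the tracker of its latest closed stage process all remaining indices $k\le t$, and set
> $$Q^t(x)=\max\Big\{Q^{t-1}(x),\ \min\Big\{\tfrac{H-h+1}{H},\ V^0(s)+\widetilde g+\sum_{k\in\mathrm{ch}(t)}b_k\Big\}\Big\}.$$
> Then set $V^t(s)=\min_aQ^t(s,a)$ at step $h$.
> 2. Execute a greedy policy $\pi^t$ for $Q^t$, and pass the retained steps to the Privatizer.

The error caused by stopping early is measured by the *dispersion*
$$J_x(D)=P_x\big(\sqrt D-\sqrt{P_xD}\big)^2+\frac{P_xD}{H}.$$

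**Lemma 3.1 (Accuracy of the tracker).** On the event of Assumption 1, every query is proper, and every tracker that has processed index $t$ satisfies
$$0\le P_x(V^t-V^0)-\sum_{k\in\mathrm{ch}(t)}b_k\le\frac1{16L^2}\Big(\omega+\sum_{k\in\mathrm{ch}(t)}J_x(D_k)\Big).$$

A single dispersion may be of constant order. The next lemma shows that their sum along a trajectory nevertheless carries no factor of $H$.

**Lemma 3.2 (Total dispersion).** For subsolutions $U\le U'$ and any policy $\pi$,
$$\mathbb E_\pi\sum_{h=1}^HJ_{x_h}(U'-U)\le L\big(V^\pi(s_1)-U(s_1)\big)+\frac1K.$$

**Theorem 3.3 (Regret of Increment-VI).** Under Assumption 1, with probability at least $1-\beta$,
$$\mathcal R(T)=O\big(LT/n+L^2SAH^2n\big).$$

*Proof sketch.* All estimates are lower bounds, so each $V^t$ is a subsolution. The regret is therefore bounded by the Bellman errors along the executed trajectories. The reference estimates contribute $LT/n$, and the stage weights contribute $L^2SAH^2n$. By Lemma 3.2, the dispersions contribute only a small fraction of the total error in the current and previous epochs, and this fraction can be absorbed.

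## 4 Privacy and regret guarantees

### 4.1 Achieving pure JDP using the Ghost-Privatizer

Gaussian noise fails to give pure privacy because its log-density becomes arbitrarily steep far from the mean. Ghosts repair this. Wherever the log-density is steep in the direction of some record, the output is much better explained by fictitious copies of that record.

Below, $\mathrm{Lap}(b)$ has density $e^{-|y|/b}/(2b)$. A *ghost variable* equals $0$ with probability $1-e^{-L}$ and is otherwise drawn from $\mathrm{Lap}(e^L)$.

**Lemma 4.1 (Gaussian noise with ghosts).** Fix finitely many vectors $F_j\in\mathbb R^q$. For a real vector $m$, let $p_m$ be the density of
$$\sum_j(m_j+w_j)F_j+\mathcal N(0,I_q),$$
where the $w_j$ are independent ghost variables. If $\|F_j\|_2\le1$, then for every $m$ and every output $o$,
$$\big|\log p_{m+e_j}(o)-\log p_m(o)\big|\le4\sqrt L\,\|F_j\|_2+5e^{-L}.$$

Set $\kappa=25600L^6/n$ and $\lambda=10L/n$. For a stage with pair $x$ and weight $\omega$, put $N=n/\omega$. The Ghost-Privatizer acts as follows.

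1. **Closing.** After the $j$-th episode of the stage, it releases the number of retained visits to $x$ in episodes $I_j$ of the stage, plus $\mathrm{Lap}(\theta N/(8L^2))$. The sum of these releases over $\mathrm{ch}(j)$ is the *report*. If $\omega>1/K$, the stage closes when the report reaches $(1-\theta/2)N$.

2. **Reference estimate.** On closing, it releases
$$\widetilde g=\frac1N\Big(\sum_i(\xi_i-\lambda\xi_i^2)+\mathrm{Lap}(1/\lambda)-\frac n2\Big),$$
where $i$ ranges over the retained visits of the stage.

3. **Ghosts.** A stage receives at most $2KL$ queries. For each next state $s'$ and each $\tau\in\{1,\dots,2KL\}$, the Privatizer draws an independent ghost variable $w(s',\tau)$ and keeps it secret.

4. **Filter.** The $q$-th query $(\phi,\alpha)$ is rescaled to $f_q=\frac{4L}{\theta\alpha N}\phi$. Each user with a retained visit in the stage is charged $f_q(s')^2$, where $s'$ is her next state. She is *active* while her total charge over all stages, including this charge, is at most $2L\kappa^2$.

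5. **Answer.** The Privatizer releases
$$o_q=\sum_{i\text{ active}}f_q(s_i')+\sum_{s'}\sum_{\tau\ge q}w(s',\tau)f_q(s')+\mathcal N(0,1),$$
and the answer is $y=\theta\alpha\,o_q/(4L)$.

The sequence of all releases is the *transcript*.

**Lemma 4.2 (Properties of the Ghost-Privatizer).** There is an absolute constant $C_1$ such that, if $n\ge C_1L^{10}\sqrt H/\varepsilon$, then the transcript is $\varepsilon$-DP and Assumption 1 holds.

The policies are functions of the transcript. Substituting
$$n=\sqrt{K/X}+C_1L^{10}\sqrt H/\varepsilon$$
into Theorem 3.3 therefore gives our main result.

**Corollary 4.3 (Regret under pure JDP).** For all $S,A,H,K\ge1$ and $\varepsilon,\beta\in(0,1]$, Increment-VI with the Ghost-Privatizer is policy-private, and hence $\varepsilon$-JDP. With probability at least $1-\beta$,
$$\mathcal R(T)=O\Big(L^2\sqrt{SAH^2T}+L^{12}\,\frac{SAH^{5/2}}{\varepsilon}\Big).$$
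The number of arithmetic operations and random draws is polynomial in $S,A,H,K,L$.

**Remark 4.4 (Cost of privacy).** Up to logarithms, the non-private term dominates once $K\ge SAH^2/\varepsilon^2$. The bound of Qiao and Wang (2023) requires $K\ge S^3AH^3/\varepsilon^2$. We have not optimized constants or powers of $L$.

### 4.2 Lower bounds

The next proposition shows how much room remains. It combines a waiting state, as in Domingues et al. (2021), with a replacement argument of the kind used by Luu (2026, Theorem 4).

**Proposition 4.5.** Let $S\ge4$, $A\ge2$ and $H\ge4$. Every $\varepsilon$-JDP agent has, on some MDP,
$$\mathbb E\,\mathcal R(T)=\Omega\big(\min\{T,\ \sqrt{SAH^2T}+SH^2/\varepsilon\}\big).$$
For policy-private agents, $SH^2/\varepsilon$ can be replaced by $SAH^2/\varepsilon$.

## 5 Conclusions

We reduced the cost of pure JDP in tabular RL to $\widetilde O(SAH^{5/2}/\varepsilon)$, with an optimal non-private term and no further additive term. Whether $SAH^2/\varepsilon$ is attainable under pure privacy remains open. Our privacy proof loses $\sqrt H$ when it adds a user's losses over the $H$ stages she visits. The results are theoretical, and we make no claim about local privacy.

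# Appendix

## A Proofs for Section 3

When the pair is fixed, we write $P=P_x$, $\mu_k=PD_k$ and $\psi_k=(\sqrt{D_k}-\sqrt{\mu_k})^2$. The first lemma is deterministic. It uses only that the values increase and lie in $[0,1]$.

**Lemma A.1.** Let $G$ be a set of indices such that $p(k)\in G\cup\{0\}$ for each $k\in G$. If $\nu\ge1/K$ and $P\psi_k\le\nu$ for all $k\in G$, then
$$\sum_{k\in G}P(D_k-\mu_k)^2\le80L^4\nu.$$

*Proof.* Let $\sigma$ range over those of $\frac12,\frac14,\dots$ that exceed $\nu/2$. There are at most $L$ such values. Pointwise,
$$(D_k-\mu_k)^2\le15\mu_k\psi_k+\nu D_k+\sum_\sigma2\sigma D_k\mathbb 1\{D_k>\sigma\ge4\mu_k\}.\tag{4}$$
If $D_k\le8\mu_k$, the first term suffices because $(\sqrt8+1)^2\le15$. If $8\mu_k<D_k\le\nu$, the second suffices. Otherwise use the $\sigma$ with $\sigma<D_k\le2\sigma$. Since $\sum_k\mu_k\le L$, the first two terms contribute at most $16L\nu$ in total.

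Fix $\sigma$. Extend the value sequence as a constant after $\max G$, up to the next power of two. Call a dyadic interval $(i,j]$ *light* if $P(V^j-V^i)\le\sigma/4$. At each length, fewer than $4/\sigma$ intervals are not light. A maximal light interval is either the whole range or a child of an interval that is not light. Hence there are at most $8L/\sigma$ maximal light intervals.

Consider one of them, $I$, that contains a block indexed by $G$. Let $k^*$ be the largest $k\in G$ with $I_k\subseteq I$. Every such block $I_k$ is a dyadic subinterval of $(0,k^*]$, so it lies in $I_{k'}$ for some $k'\in\mathrm{ch}(k^*)\subseteq G$. Moreover $I_{k'}\subseteq I$. Otherwise $I_{k^*}\subseteq I\subsetneq I_{k'}$, which contradicts the disjointness of the blocks in a chain.

Thus each light block of $G$ lies in one of at most $8L^2/\sigma$ light blocks $I_{k'}$ of $G$. Blocks of equal length are disjoint, so for each such $k'$,
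$$\sum_{k:\,I_k\subseteq I_{k'}}D_k\mathbb 1\{D_k>\sigma\}\le L\,D_{k'}\mathbb 1\{D_{k'}>\sigma\}\le4L\psi_{k'}.$$
The last step uses $\mu_{k'}\le\sigma/4$. Scale $\sigma$ therefore contributes at most $2\sigma\cdot(8L^2/\sigma)\cdot4L\nu=64L^3\nu$ to the sum of the means of (4). Summing over $\sigma$ completes the proof. ∎

**Proof of Lemma 3.1.** We use induction over the queries. Suppose all earlier queries were proper, so that their answers obey Assumption 1(3).

*Invariant.* At the start of a round for index $k$ with tolerance $\alpha$, we claim that
$$0\le b\le\mu_k\le b+\alpha,\qquad J_x(D_k)\le31\alpha.\tag{5}$$
This is clear for $\alpha=1$. Given (5), the answer $y_1$ has error at most $2\theta\alpha$. The updated value $b^+$ therefore satisfies
$$\mu_k-4\theta\alpha\le b^+\le\mu_k.\tag{6}$$

Put $\psi=(\sqrt{D_k}-\sqrt b)^2$. Since $(\sqrt{\mu_k}-\sqrt b)^2\le\alpha$, we have
$$P\psi\le2P\psi_k+2\alpha,\qquad P\psi_k\le2P\psi+2\alpha.$$
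If the tracker continues, then $y_2\le5\alpha$, so $P\psi\le6\alpha$ and $P\psi_k\le14\alpha$. Also $b^+\le H\alpha$, so $\mu_k/H\le3\alpha/2$ by (6). Together with (6), this proves (5) at tolerance $\alpha/2$.

*Accuracy.* If $y_2>5\alpha$, then $P\psi>4\alpha$ and hence $P\psi_k>\alpha$. If $b^+>H\alpha$, then $\mu_k/H>\alpha$. The stopping rule thus gives
$$\alpha_k\le\max\{\alpha_{p(k)},J_x(D_k)\}.$$
Each $\alpha_k$ with $k\in\mathrm{ch}(t)$ is consequently at most $\omega+\sum_{j\in\mathrm{ch}(t)}J_x(D_j)$. Summing (6) over the chain and using $4\theta L=1/(16L^2)$ gives the stated bound.

*Properness.* Both queries of a round satisfy $|\phi|\le|D_k-b|\le D_k+\mu_k$. Tolerances are powers of two in $[\omega,1]$, so $\sum_\alpha1/\alpha\le2/\omega$. Hence
$$\sum_i|\bar\phi_i|\le2\cdot2L\cdot\frac2\omega,$$
which implies the first condition in (3).

Let $G_\alpha$ be the set of indices that have begun a round at tolerance $\alpha$. If $k\in G_\alpha$, then $\alpha\ge\alpha_{p(k)}$, so $p(k)\in G_\alpha\cup\{0\}$. By (5), Lemma A.1 applies with $\nu=31\alpha$, and $(\mu_k-b)^2\le\alpha\mu_k$. Therefore
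$$\sum_iP\bar\phi_i^2\le\sum_\alpha\frac{2(2480L^4+L)\alpha}{\alpha^2}\le\frac{10^4L^4}{\omega}.$$

Finally, Cauchy–Schwarz and the arithmetic–geometric mean inequality give
$$P|D_k-\mu_k|\le2\sqrt{\mu_kP\psi_k}\le\sqrt H\,J_x(D_k).$$
Thus $P|\phi|\le31\sqrt H\alpha+\alpha$, which is the third condition. ∎

**Proof of Lemma 3.2.** Put $D=U'-U$ and $\Delta=V^\pi(s_1)-U(s_1)$. The function $\Phi(y)=y\log(e/y)$, with $\Phi(0)=0$, is concave, increasing and subadditive on $[0,1]$. Let $\mu=P_xD$. The inequality $\log z\ge2(1-z^{-1/2})$ gives
$$\Phi(\mu)-P_x\Phi(D)=P_x\big[D\log(D/\mu)-D+\mu\big]\ge P_x(\sqrt D-\sqrt\mu)^2,$$
with all terms zero when $\mu=0$.

Also $P_xD-D(s)=g_{U'}(x)-g_U(x)\le g_{U'}(x)$, so $\Phi(P_xD)\le\Phi(D(s))+\Phi(g_{U'}(x))$. Telescoping along the trajectory yields
$$\mathbb E_\pi\sum_hP_{x_h}\big(\sqrt D-\sqrt{P_{x_h}D}\big)^2\le\Phi(D(s_1))+\mathbb E_\pi\sum_h\Phi(g_{U'}(x_h)).$$
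By (1), the $H+1$ arguments of $\Phi$ on the right have total expectation $\Delta$. Apply the tangent bound $\Phi(y)\le y\log(1/z)+z$ with $z=1/((H+1)K)$. The right side is then at most $\Delta\log((H+1)K)+1/K$.

For the other part of $J$, note that
$$\mathbb E_\pi D(s_{h+1})\le\mathbb E_\pi(V^\pi-U)(s_{h+1})=\mathbb E_\pi\sum_{i>h}g_U(x_i)\le\Delta.$$
Dividing by $H$ and summing over $h$ adds at most $\Delta$. ∎

**Lemma A.2.** If $V^0$ is a subsolution, then under any policy
$$\mathbb E\sum_h\xi_h^2\le1,\qquad \mathbb P\Big[\sum_h\xi_h^2\ge3L\Big]\le2^{-L}.$$

*Proof.* The process $M_h=\sum_{i<h}c_i+V^0(s_h)$ is a submartingale in $[0,1]$ with increments $\xi_h$. Hence the conditional mean of $\xi_h^2$ is at most that of $M_{h+1}^2-M_h^2$. From any stopping time, the expected remaining sum of squares is therefore at most $1$.

Split the trajectory into stretches, each ending when its sum of squares reaches $2$. By Markov's inequality, each stretch is completed with conditional probability at most $1/2$. Each has sum below $3$, so a total of $3L$ requires $L$ completed stretches. ∎

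**Proof of Theorem 3.3.** Work on the event of Assumption 1, and put $e^t(x)=P_x[c+V^t(s')]-Q^t(x)$.

*Optimism.* Suppose $e^0\ge0$, which holds in the first epoch. Then $V^0$ is a subsolution and $P_x\xi=g_{V^0}(x)\ge0$. We have the identity
$$P_x[c+V^t(s')]=V^0(s)+P_x\xi+P_x(V^t-V^0).$$
By Assumption 1(2) and Lemma 3.1, the new estimate in Algorithm 2 is at most this quantity. In particular, its upper truncation has no effect. Since $V^t\ge V^{t-1}$, induction on $t$ gives $e^t\ge0$. This carries over to the next epoch, so every $V^t$ is a subsolution.

The latest closed stage of $x$ has weight $2\omega^t(x)$. The same two results therefore give
$$e^t(x)\le\theta g_{V^0}(x)+\frac{20L}{n}P_x\xi^2+4\omega^t(x)+\frac1{16L^2}\sum_{k\in\mathrm{ch}(t)}J_x(D_k).\tag{7}$$
If $x$ has no closed stage, then $\omega^t(x)=1$ and (7) is trivial.

*One episode.* Define
$$\Gamma_t=V^{\pi^t}(s_1)-V^t(s_1),\qquad \Delta_t=V^{\pi^t}(s_1)-V^0(s_1),\qquad B_t=\sum_xd^t(x)\omega^t(x).$$
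The scaled regret of the episode is at most $\Gamma_t$. The retained steps form a prefix that ends at a stopping time. Telescoping over this prefix, with $\pi^t$ greedy, gives
$$\Gamma_t\le\sum_xd^t(x)e^t(x)+\mathbb P_{\pi^t}[\text{some step is not retained}].$$
The probability is at most $B_t+2^{-L}$, by Markov's inequality and Lemma A.2.

Now insert (7). Use (1) for its first term and Lemma A.2 for its second. For its last term, use Lemma 3.2 with $U=V^{p(k)}\ge V^0$. We obtain
$$\Gamma_t\le\frac{\Delta_t}8+\frac{20L}n+\frac2K+5B_t.\tag{8}$$

*Summation.* Let $R_\ell$ be the sum of $\Gamma_t$ over epoch $\ell$, so that $R_0\le1$. Fix $\ell\ge1$, and let $V^0$ be the reference of epoch $\ell$. Each of the $2^{\ell-1}$ episodes of the previous epoch has $\Gamma\ge V^*(s_1)-V^0(s_1)$. Also $\Delta_t\le\Gamma_t+V^*(s_1)-V^0(s_1)$. It follows that
$$\sum_t\Delta_t\le R_\ell+2R_{\ell-1}.$$

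There are at most $XL^2$ stages overall. By Assumption 1(1), each contributes at most $n$ to the sum of all $B_t$. Summing (8), the total $R=\sum_\ell R_\ell$ satisfies
$$R\le\tfrac38R+3+20LK/n+5XL^2n.$$
Since $\mathcal R(T)\le HR$, the theorem follows. ∎

## B Proofs for Section 4

**Proof of Lemma 4.1.** It suffices to prove the bound conditionally on all ghosts except $w_j$, because averaging preserves a two-sided ratio bound. Put $\eta=e^{-L}$ and $v=\|F_j\|_2^2$. The case $v=0$ is trivial.

Let $r(y)$ be the Gaussian density at $o$ when the coefficient of $F_j$ is $y$. Then $\log r$ is quadratic with second derivative $-v$. As a function of $y=m_j$, the density of interest is
$$p=(1-\eta)r+\eta\bar r,\qquad \bar r(y)=\int r(z)\,\frac\eta2e^{-\eta|z-y|}\,dz.$$
We have $|\bar r'|\le\eta\bar r$. Writing $s=|(\log r)'(y)|$, it follows that
$$|(\log p)'(y)|\le\eta+s\min\Big\{1,\frac{r(y)}{\eta\bar r(y)}\Big\}.$$
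If $s\le\max\{4\eta,4\sqrt{Lv}\}$, this is at most $5\eta+4\sqrt{Lv}$.

Otherwise put $\zeta=s^2/(4v)$, so that $\zeta>4L$. Moving a distance $z\le s/v$ toward the mode of $r$ increases $\log r$ by $sz-vz^2/2\ge sz/2$. Since $\eta\le s/4$,
$$\frac{\bar r(y)}{r(y)}\ge\frac\eta2\int_0^{s/v}e^{sz/4}\,dz=\frac{2\eta}{s}(e^\zeta-1).$$
Using $\zeta/(e^\zeta-1)\le e^{-\zeta/2}$, we get
$$\frac{s\,r(y)}{\eta\bar r(y)}\le\frac{2v}{\eta^2}\cdot\frac{\zeta}{e^\zeta-1}\le2v\,e^{2L-\zeta/2}\le2v\le4\sqrt{Lv}.$$
Thus $|(\log p)'|\le5\eta+4\sqrt{Lv}$ everywhere. Integrating from $m_j$ to $m_j+1$ proves the lemma. ∎

We use two published results.

**Fact B.1 (Beygelzimer et al., 2011).** Let $Y_t\le b$ be a finite sequence of martingale differences, and fix $0<z\le1/b$. With probability at least $1-e^{-L}$,
$$\sum_tY_t\le z\sum_t\mathbb E[Y_t^2\mid\text{past}]+L/z.$$

**Fact B.2 (Bun and Steinke, 2016; Feldman and Zrnic, 2021).** Consider two adaptive sequences of Gaussian or Laplace releases of unit scale. Suppose that, after any common history, the next releases differ only by a shift $a_i$. If $\sum_ia_i^2\le v$ on every transcript, then the two laws satisfy, in both directions and for every event $E$,
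$$\mathbb P(E)\le e^{v/2+\sqrt{2vL}}\,\mathbb P'(E)+e^{-L}.$$

Fact B.2 combines three statements. A shift $a$ has Rényi divergence at most $ra^2/2$ at order $r$. The Rényi filter adds these bounds along the transcript. Finally, $\rho$-zero-concentrated DP implies $(\rho+2\sqrt{\rho L},e^{-L})$-DP.

**Proof of Lemma 4.2.** We proceed in five steps.

*Step 1: the contribution of one user.* Fix any transcript. It determines all policies, stages, weights and queries. Given these, a user's trajectory, retained steps, charges and activity depend only on her own data. She therefore contributes additively to the centers of the releases and does not alter anyone else's contribution.

Measure each release in units of its noise scale. By (2) and the filter, her contributions satisfy the following bounds.

- For the counters, the $\ell_1$ norm is at most $\sum_{h\text{ retained}}8L^3\omega^t(x_h)/(\theta n)\le1024L^6/n\le\kappa$.
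- For the reference estimates, the $\ell_2$ norm is at most $2\lambda\sqrt{3L+1}\le\kappa$. There are at most $H$ entries, so the $\ell_1$ norm is at most $\sqrt H\kappa$.
- For the queries, let $v_h$ be the squared $\ell_2$ norm of her contribution to the stage she visits at step $h$. Then $\sum_hv_h\le2L\kappa^2\le1$.

*Step 2: pure privacy.* Given the ghosts, the density of the transcript is the product of the conditional densities of its releases. Different stages have independent ghosts. Integrating them out leaves a product of Laplace densities and one further factor for the answers of each stage.

Give a visit the type $(s',\tau)$ if its next state is $s'$ and its user is active for exactly the first $\tau$ queries of the stage. Visits with $\tau=0$ contribute nothing. At the fixed transcript, the factor for the stage is exactly $p_m(o)$ from Lemma 4.1, where $m$ is the histogram of types and
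$$F_{(s',\tau)}=\big(f_q(s')\,\mathbb 1\{q\le\tau\}\big)_q.$$

Deleting one user lowers one histogram entry by one in each of at most $H$ stages. By Step 1, Lemma 4.1 and Cauchy–Schwarz, the logarithm of the whole product changes by at most
$$\kappa+\sqrt H\kappa+\sum_h\big(4\sqrt{Lv_h}+5e^{-L}\big)\le8L\sqrt H\kappa+5He^{-L}\le\frac\varepsilon2.$$
Replacing a user is one deletion followed by one insertion. Hence the transcript is $\varepsilon$-DP, for arbitrary users.

*Step 3: parts 1 and 2 of Assumption 1.* From now on, users are drawn from the MDP. Let $\mathcal G$ be the event that all ghosts vanish and every noise variable has absolute value at most $L$ times its scale. Then $\mathbb P(\mathcal G^c)\le\mathrm{poly}(X,K,L)\,e^{-L}$.

Whether an episode belongs to a given stage is known before the episode starts. Whether a step is retained is known before its outcome is drawn. Fact B.1 therefore applies to sums over the retained visits of a stage.

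Take $z=\theta/8$, both signs, and a union bound over times. The running visit count is then within $\theta W/8+8L/\theta$ of the running value of $W$. On $\mathcal G$, the counter's error is at most $\theta N/8$. Since $8L/\theta\le\theta N/8$,
$$|\text{report}-W|\le\theta W/8+\theta N/4.$$
While the report is below $(1-\theta/2)N$, this gives $W\le(1-\theta/8)N$. One more episode adds at most $1\le\theta N/8$, so $W\le N$ always. At closing, the same inequality gives $W\ge(1-\theta)N$. Stages with $\omega\le1/K$ satisfy $W\le K\le N$ trivially.

Next let $\Sigma=\sum_i(\xi_i-\lambda\xi_i^2)$. Each summand is at most $2|\xi_i|\le2$ in absolute value. Fact B.1 with $z=\lambda/4$ gives
$$\big|\Sigma-W(P_x\xi-\lambda P_x\xi^2)\big|\le\lambda WP_x\xi^2+4L/\lambda.$$
On $\mathcal G$, the added noise is at most $L/\lambda$ in absolute value, and $5L/\lambda=n/2$. Dividing by $N$ proves part 2 with $\gamma=W/N$.

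*Step 4: comparison with a fresh user.* By Step 1, a user's whole contribution has squared norm at most $4L\kappa^2$. Conditionally on the ghosts and the other users, Fact B.2 applies to her replacement with $v=16L\kappa^2$. The resulting exponent is at most $6L\kappa\le1$.

Let $O$ be the transcript, $u_t$ the user of episode $t$, and $u'$ an independent user. Generating the transcript with $u'$ in place of $u_t$, and then exchanging their names, shows that the laws of $(O,u_t)$ and $(O,u')$ obey the inequalities of Fact B.2. For any function $F$ with $|F|\le1$, treating its positive and negative parts separately gives
$$\mathbb EF(O,u_t)\le\mathbb EF(O,u')+12L\kappa\,\mathbb E|F(O,u')|+2e^{-L}.\tag{9}$$

*Step 5: part 3 of Assumption 1.* Since $f_i=256L^4(\omega/n)\bar\phi_i$, the conditions (3) imply
$$\max_{s'}\sum_{i\le q}f_i(s')^2\le\kappa^2,\qquad \sum_{i\le q}P_xf_i^2\le\kappa^2\omega,\qquad N P_x|f_q|\le8192L^4\sqrt H.\tag{10}$$

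Fix an epoch, a pair $x$, a stage number and a query number $q$. Let $E$ be the event that all of the following hold:

- this query is posed;
- it and all earlier queries to all stages are proper;
- $W\le N$;
- $o_q-WP_xf_q>4L$.

For the fixed MDP, $E$ is determined by the transcript.

Let $Z_t(O,u)$ be the contribution that user $u$ would make to $o_q$ if she were placed in episode $t$ with the transcript held at $O$. It equals $f_q(s')$ if she has a retained visit in this stage and is active, and it is zero otherwise. On $E$ we have $|Z_t|\le\kappa\le1$.

Fix $O\in E$ and consider the fresh user $u'$. By (10), her charge up to this query at a retained step $h$ lies in $[0,\kappa^2]$ and has conditional mean at most $\kappa^2\omega^t(x_h)$. By (2), these means sum to at most $2\kappa^2$. Fact B.1 with $z=\kappa^{-2}$ then bounds her total charge by $(4+L)\kappa^2\le2L\kappa^2$, except with probability $e^{-L}$. So she is inactive with probability at most $e^{-L}$, and
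$$\sum_t\mathbb E[Z_t(O,u')\mid O]\le WP_xf_q+Ke^{-L},\qquad \sum_t\mathbb E\big[|Z_t(O,u')|\mid O\big]\le WP_x|f_q|.$$

Our choice of $n$ ensures $12L\kappa\cdot8192L^4\sqrt H\le L$. Put $Y=\sum_tZ_t(O,u_t)-WP_xf_q$. Applying (9) to $F=\mathbb 1_EZ_t$ and summing over $t$ gives
$$\mathbb E[\mathbb 1_EY]\le L\,\mathbb P(E)+3Ke^{-L}.$$
On $E\cap\mathcal G$, the ghosts vanish and the Gaussian noise is at most $L$, so $Y>3L$. On the rest of $E$ we have $Y\ge-2K$. Consequently
$$2L\,\mathbb P(E)\le(3L+2K)\,\mathbb P(\mathcal G^c)+3Ke^{-L}.$$

The lower tail is symmetric. A union bound shows that, with the required probability, $|o_q-WP_xf_q|\le4L$ for every query covered by part 3. Multiplying by $\theta\alpha/(4L)$ gives $|y-\gamma P_x\phi|\le\theta\alpha$, where $\gamma=W/N\in[1-\theta,1]$. This proves part 3. ∎

**Proof of Proposition 4.5.** We use unscaled costs. Put $H'=\lfloor H/4\rfloor$ and $M=(S-3)H'$. The MDP has a waiting state, two absorbing states called *free* and *costly*, and $S-3$ further states. A *context* is one of these further states at a step in $\{2,\dots,H'+1\}$.

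Regardless of the actions, the episode waits and then enters a uniformly random one of the $M$ contexts. From there it moves to an absorbing state. The only cost is $1$ per step in the costly state after step $H'+1$, which totals at least $H/2$.

Each context $j$ has an independent, uniformly random special action $a^*(j)$. This action leads to the free state with probability $p_1$, and the others do so with probability $p_0<p_1$. In the *null instance for $j$*, all actions at $j$ have probability $p_0$.

In the null instance, episode $k$ selects $a^*(j)$ at $j$ with average probability $1/A\le1/2$. Suppose the true instance raises this average by at most $1/4$ for every $j$. Then episode $k$ has expected regret at least $(p_1-p_0)H/8$. We verify this condition in three settings.

*Statistical term.* Take $p_0=1/2$ and $p_1=1/2+\Delta$, with $\Delta=\frac16\min\{1,\sqrt{MA/K}\}$. The divergence from the null history to the true history, averaged over $a^*(j)$, is at most $4\Delta^2K/(MA)$. Pinsker's and Jensen's inequalities bound the average total variation distance by $1/4$. The regret is therefore $\Omega(H\min\{K,\sqrt{MAK}\})$.

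*JDP term.* Take $p_0=0$ and $p_1=1$, and couple the users of the two instances through their contexts. Each earlier user differs with probability $1/M$. By JDP, each difference changes the law of user $k$'s action at $j$ by at most $\varepsilon$ in total variation. The total change is at most $(k-1)\varepsilon/M$, so the regret is $\Omega(H\min\{K,M/\varepsilon\})$.

*Policy-private term.* Use the same instances. Replace null users by true users in the order $k-1,\dots,1$. The replacement of user $i$ has an effect only if her context is $j$ and $\pi^i(j)=a^*(j)$. The latter event is part of the private output, and the two output laws agree outside it.

The change in total variation is thus at most $(\varepsilon/M)\,\mathbb P[\pi^i(j)=a^*(j)]$. All users before $i$ are still null, so this probability averages to $1/A$. The total change is at most $(k-1)\varepsilon/(MA)$, and the regret is $\Omega(H\min\{K,MA/\varepsilon\})$.

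Since $M=\Theta(SH)$, taking the larger of the statistical and privacy bounds proves both claims. ∎
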